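# Rich References Do Not Prevent Unbounded Bursts in Multivariable Least-Squares MRAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct least-squares model-reference adaptive controller (LS-MRAC) of Hsu, Costa, Lizarralde and Peixoto is examined under small input disturbances. The plant and the gain satisfy their stability conditions, and the model regressor is assumed persistently exciting. For every such system with $m\ge2$ inputs, disturbances of arbitrarily small amplitude make the tracking error and the parameters unbounded. Up to time $T$, the worst-case root-mean-square error over a unit time window has exact order $\sqrt T$. Unbounded errors are even generic, in the sense of Baire, among disturbances that tend to zero. Boundedness of all signals extends to bounded disturbances in $\mathcal L_2$, but not to $\mathcal L_p$ for any $p>2$. The cause is the $m(m-1)/2$ additional parameters of the multivariable design. Deleting that many regressor entries gives, for small disturbances, global boundedness and a residual error at most proportional to the disturbance.

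**Index Terms.** Model-reference adaptive control, least-squares, multivariable systems, persistent excitation, bursting.

## I. Introduction

An adaptive controller that is stable in ideal conditions may exhibit parameter drift and bursting when disturbed [4], [5]. A classical protection is a rich reference: excitation that is strong enough relative to the disturbance keeps all signals bounded [6]. Parameter projection is an alternative, but it requires a known parameter bound (see [9] for recent residual estimates).

Recently, [1] obtained a direct LS-MRAC for multivariable plants of uniform relative degree one, by combining the SDU parametrization of [2] with the control law of [3]. Global stability and fast tracking are established there without disturbances, and good parameter convergence is reported for rich references. It is natural to expect that a rich reference also extends the stability theorem to small disturbances.

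There is a reason for caution. For the plant $P(s)=I_2/(s+a)$, equal to its reference model, the parametrization contains all the laws
$$u_2=r_2,\qquad u_1=r_1+\mu\,(u_2-r_2),\qquad \mu\in\mathbb R .$$
Each of them matches the model exactly, so no reference can identify $\mu$. However, a large $\mu$ amplifies any error in the second channel.

In this paper, we show that the expected extension fails for *every* plant with at least two inputs, *every* admissible gain and *every* reference that makes the model regressor persistently exciting. An arbitrarily small disturbance first builds up a parameter such as $\mu$ while the tracking error stays small. The controller is then steered to a destabilizing gain. The resulting burst at a time of order $T$ has size of order $\sqrt T$, and a matching upper bound holds.

The closest earlier results known to us are [7] and [8]. Tao and Ioannou [7] showed that overparametrized MRAC loses persistent excitation for all references, so that excitation can no longer be invoked for robustness. Xu and Li [8] destabilized a scalar discrete-time least-squares regulator, with no reference, by arbitrarily small noise. The pattern of winding up an estimate and then releasing the loop appears in [8]. Here the plant order is not overestimated, the excitation dominates the disturbance, and the exact growth order is found for the whole class.

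We also show that deleting $m(m-1)/2$ regressor entries removes the phenomenon. This part rests on familiar ideas: the LDU factorization [11], parametrizations structured for uniqueness [10], and robustness through excitation [6].

The paper is organized as follows. Section II states the problem and derives an energy estimate. The disturbance is designed in Sec. III, and the growth of the error is characterized in Sec. IV. Section V treats the reduced parametrization.

## II. Multivariable LS-MRAC With an Input Disturbance

Consider the disturbed plant and the reference model
$$y=P(s)(u+w),\qquad y_m=\frac{1}{s+a}\,r,\qquad a>0, \tag{1}$$
with signals in $\mathbb R^m$. The plant is minimally realized. Both $r$ and the disturbance $w$ are bounded and piecewise continuous. We write $(x,x')$ for stacked vectors and $\iota_j$ for the $j$th coordinate vector.

The following assumptions are those of [1, Theorem 1].

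1) $P(s)$ is strictly proper, with known observability index $\nu$.
2) $K_p=\lim_{s\to\infty}sP(s)$ is nonsingular, and $P(s)$ is minimum phase.
3) The leading principal minors $\Delta_i$ of $K_p$ are nonzero and have known signs. Thus $K_p=L_p\operatorname{diag}\{\kappa_i\}U_p$, with $L_p$ and $U_p$ unit lower and upper triangular, and $s_i=\operatorname{sign}\kappa_i$ is known.
4) The adaptation gain satisfies $2\gamma|\kappa_i|>1$ for all $i$.

Let $F(s)=I_m\otimes(sI-\Lambda)^{-1}g$, where $(\Lambda,g)$ is controllable of order $\nu-1$ and $\lambda(s)=\det(sI-\Lambda)$ is Hurwitz. Put $n=2m\nu$. Table I gives the algorithm. The filters $\xi_i$ start at zero, as in the simulations of [1]. All other initial data are arbitrary.

**Table I. The LS-MRAC algorithm of [1], for $i=1,\dots,m$.**

| | |
|---|---|
| Tracking error | $e=y-y_m$ |
| Regressors | $\omega=(Fu,\,Fy,\,y,\,r)\in\mathbb R^n$, $\quad\Omega_i=(\omega,u_{i+1},\dots,u_m)$ |
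| Filters | $\dot\xi_i=-a\xi_i+\Omega_i$, $\quad\xi_i(0)=0$ |
| Control | $u_i=\Omega_i^T\Theta_i+\xi_i^T\dot\Theta_i$ |
| Update laws | $\dot\Theta_i=-\gamma s_iR_i\xi_ie_i$, $\quad\dot R_i=-R_i\xi_i\xi_i^TR_i$, $\quad R_i(0)=R_i(0)^T>0$ |

The *model regressor* is the zero-state response
$$\phi_m=(s+a)^{-2}\big(FP^{-1}r,\ Fr,\ r,\ (s+a)r\big). \tag{2}$$
It is bounded, and so is its derivative. Our last assumption is the usual richness condition.

5) There are $\alpha,\tau>0$ such that
$$\int_t^{t+\tau}\phi_m\phi_m^T\ge\alpha I\qquad\text{for all }t\ge0. \tag{3}$$

**Remark 1.** For $\nu=1$, condition (3) holds when the $r_i$ are sinusoids of distinct positive frequencies. In general it requires the plant to have order $m\nu$. It therefore rules out the overparametrization caused by overestimating the order.

### A. Error equation

Write $P=\mathcal D^{-1}\mathcal N$, where $\mathcal D$ is monic of degree $\nu$, $\mathcal N$ has degree $\nu-1$ and leading coefficient $K_p$, and $\det\mathcal N$ is Hurwitz. To obtain this form, multiply the rows of a row-reduced left coprime fraction by powers of $s+1$ and normalize.

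Let $\phi=(s+a)^{-1}\omega$ and $\bar u=(s+a)^{-1}u$, with zero initial states, so that $\xi_i=(\phi,\bar u_{i+1},\dots,\bar u_m)$. Dividing $\mathcal Dy=\mathcal N(u+w)$ by $(s+a)\lambda$ gives
$$e=K_p\tilde u+d,\qquad \tilde u=\bar u-G^*\phi,\qquad d=\frac{\mathcal N(s)}{(s+a)\lambda(s)}\,w+d_{\rm ic}. \tag{4}$$
Here $G^*\in\mathbb R^{m\times n}$ is the matching gain, whose $r$-block is $K_p^{-1}$. The term $d_{\rm ic}$ is an exponentially decaying free response determined by the initial state.

The control law says that $\bar u_i=\xi_i^T\Theta_i$. In matrix form,
$$U\bar u=W\phi,\qquad \bar u=G\phi,\qquad G=U^{-1}W, \tag{5}$$
where $U$ is unit upper triangular and $\Theta_i$ lists the free entries in row $i$ of $[\,W,\ I-U\,]$.

The first block of $\phi$ equals $(s+a)^{-1}FP^{-1}y-F\lambda\mathcal N^{-1}d$, up to a decaying free response. The other blocks are stable filters of $y$ and $r$. Hence
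$$\phi=\phi_m+C_c\chi,\qquad \dot\chi=A_c\chi+B_ee+B_dd, \tag{6}$$
where $A_c$ is Hurwitz and $\chi(0)$ accounts for the free responses.

Equations (4)–(6) and the update laws form a differential equation for $(\chi,\Theta,R)$ with input $d$. We may design $d$ instead of $w$. Indeed, let $w^0$ produce $d^0$, and let $d$ be continuous and piecewise $C^1$ with $d(0)=d^0(0)$. Then $d$ is produced by
$$w=w^0+\lambda\mathcal N^{-1}\big[(s+a)(d-d^0)\big]. \tag{7}$$
Since $\lambda\mathcal N^{-1}$ is proper and stable, $w-w^0$ is uniformly small whenever $d-d^0$ and its derivative are.

### B. Energy estimate

Let $\Theta^*$ correspond to $U=U_p$ and $W=U_pG^*$. Put $\tilde\Theta=\Theta-\Theta^*$ and $V_i=\tilde\Theta_i^TR_i^{-1}\tilde\Theta_i$. The next lemma is the Lyapunov argument of [1] with the disturbance included.

**Lemma 1.** *Under assumptions 1)–4), solutions exist for all $t\ge0$, and*
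$$\sum_iV_i(t)+|\chi(t)|^2+\int_0^t\big(|\tilde u|^2+|e|^2+|\chi|^2\big)\le C_0+C\int_0^t|w|^2, \tag{8}$$
*where only $C_0$ depends on the initial data. If $\Theta$ and $\chi$ are bounded, then all signals and $\dot e$ are bounded.*

*Proof.* The vector $\Upsilon=U_p\tilde u$ has entries $\xi_i^T\tilde\Theta_i$, and $e=L_p\operatorname{diag}\{\kappa_i\}\Upsilon+d$. Since $\frac{d}{dt}R_i^{-1}=\xi_i\xi_i^T$,
$$\dot V_i=\Upsilon_i^2-2\gamma s_i\Upsilon_ie_i\le-(2\gamma|\kappa_i|-1)\Upsilon_i^2+C\gamma|\Upsilon_i|\Big(|d|+\sum_{l<i}|\Upsilon_l|\Big). \tag{9}$$
Young's inequality and induction on $i$ bound $V_i+\int\Upsilon_i^2$. Then (4) and (6) give (8). Since $R_i\le R_i(0)$, we have $|\tilde\Theta_i|^2\le|R_i(0)|V_i$, so there is no finite escape.

If $\Theta$ and $\chi$ are bounded, so are, in turn, $\phi$, $\bar u$, $e$, $\dot\Theta$, $\dot\phi$, $u=(s+a)(G\phi)$ and $\dot e$. The plant state is then bounded by observability. ∎

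**Lemma 2.** *Under assumptions 1)–5), if $w$ has compact support, then*
$$|G(t)-G^*|+|e(t)|+|\chi(t)|=O(t^{-1/2}).$$

*Proof.* By Lemma 1, $\Theta$, $\chi$ and $V_i$ are bounded, and $\tilde u,\chi\in\mathcal L_2$. Thus (3) gives $\int_0^t\phi\phi^T\ge ctI$ for large $t$. Moreover, $R_i^{-1}(t)\ge\int_0^t\xi_i\xi_i^T$ implies
$$\sum_iV_i(t)\ge\int_0^t\big|U(t)(G(t)-G^*)\phi(t')-(U(t)-U_p)\tilde u(t')\big|^2dt'.$$
Hence $t|G(t)-G^*|^2$ is bounded. The other bounds follow from (4)–(6). ∎

## III. Design of the Disturbance

In this section $m\ge2$ and assumptions 1)–5) hold. Fix the initial data and a compactly supported disturbance $w^0$. We modify $w^0$ after time $T-1$, where $T$ is large.

The design uses a scale $\sigma\in[T^{-1/2},1]$ and a small real number $b$. Positive constants $c,C$ may change from line to line. They never depend on $T$ or $\sigma$, and they do not depend on $b$ until $b$ has been fixed. The notation $Q\asymp Q'$ means $cQ'\le Q\le CQ'$.

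### A. Change of coordinates

On $[T-1,T]$, impose $e(t)=(T-t)e(T-1)$ by taking $d=e-K_p(G-G^*)\phi$. By Lemma 2 and $R_i\le R_i(0)$, the quantities $\dot\Theta$, $G-G^*$, $\chi$, $d$ and $\dot d$ are $O(T^{-1/2})$ on this interval. At its end, $e(T)=0$.

For all $t\ge0$, define $z=U(T)\bar u-W(T)\phi$. Its entries are $z_i=\xi_i^T(\Theta_i-\Theta_i(T))$. Since $z=U(T)[\tilde u-(G(T)-G^*)\phi]$, we have $\int_0^T|z|^2\le C$.

Put $\zeta_i=(\phi,z_{i+1}/\sigma,\dots,z_m/\sigma)$. The identity $\bar u=G(T)\phi+U(T)^{-1}z$ gives $\xi_i=\Phi_i\zeta_i$ with $\Phi_i$ constant. The matrix $\Phi_i\operatorname{diag}\{I_n,\sigma^{-1}I\}$ and its inverse are bounded by $C$. Define
$$\vartheta_i=\Phi_i^T(\Theta_i-\Theta_i(T)),\qquad Q_i=\tfrac1T\,\Phi_i^{-1}R_i^{-1}(\Phi_i^{-1})^T,\qquad f_i=\gamma s_ie_i. \tag{10}$$
Write the last $m-i$ entries of $\vartheta_i$ as $\sigma\mu_{il}$, $l>i$. For $i=m,\dots,1$, set
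$$J_i^T=[\,I_n,\ x_{i+1}/\sigma,\ \dots,\ x_m/\sigma\,],\qquad x_i=J_i^T\vartheta_i,\qquad \Gamma_i=J_i^TQ_i^{-1}J_i. \tag{11}$$
Then $\zeta_i=J_i\phi$ and $z_i=x_i^T\phi$. The update laws become, exactly,
$$T\dot\vartheta_i=-Q_i^{-1}J_i\phi f_i,\qquad T\dot Q_i=J_i\phi\phi^TJ_i^T, \tag{12}$$
$$\dot x_i=-\tfrac1T\Gamma_i\phi f_i+\sum_{l>i}\mu_{il}\dot x_l. \tag{13}$$

At time $T$ we have $\vartheta_i=0$ and, because $\sigma^2T\ge1$, also $Q_i\le CI$. Moreover, $Q_i(0)\asymp T^{-1}\operatorname{diag}\{I_n,\sigma^{-2}I\}$ and $\zeta_i$ is a subvector of $\zeta_1$. Therefore $Q_i(t)$ is comparable, in the sense of $\asymp$, to the corresponding principal submatrix of $Q_1(t)$.

Let $k=(k_1,\dots,k_m)$ be the first column of $K_p$, so that $k_1=\Delta_1\ne0$. The error equation reads
$$e=k\,z_1+X\phi+d,\qquad X=K_p(G(T)-G^*)+\sum_{l\ge2}K_pU(T)^{-1}\iota_lx_l^T. \tag{14}$$
In particular, $|X|\le C\sigma|J_1|$. To *prescribe* $f_i$ means to solve row $i$ of (14) for $d_i$. Prescribing $f_i=0$ freezes $\vartheta_i$.

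### B. Loading a redundant parameter

The following lemma makes one parameter large while all error signals remain small.

**Lemma 3.** *There is $\epsilon_0>0$ with the following property. Let $T$ be large, $T^{-1/2}\le\sigma\le\epsilon_0$, $|b|\le\epsilon_0$ and $2\le j\le m$. Then $d$ can be continued to $[T,t_0]$, where $t_0=(2m+1)T$, so that*
$$|d|+|\dot d|+|\chi|\le C(\sigma+|b|)$$
*on this interval, and at time $t_0$*
$$\begin{gathered}e=0,\qquad Q_i\asymp I,\quad |J_i|\le C\quad(i\ge1),\qquad |\vartheta_i|\le C\sigma\quad(i\ge2),\\ |\vartheta_1|\le C|b|,\qquad \mu_{1j}=b/\sigma,\qquad \mu_{1l}=0\quad(l\ne j).\end{gathered}\tag{15}$$

*Proof.* Choose $\epsilon_1>0$ so that $\phi$ satisfies (3), with $\alpha/4$ in place of $\alpha$, on every window where $|\chi|\le\epsilon_1$. We work under this bound and verify it in Step 4.

For $i=m,\dots,1$ in turn, we *rest* for a time $T$ with $f=0$. We then *move row $i$* for a time $T$, keeping $f_l=0$ for $l\ne i$. During this rest and move, $J_i$ is constant.

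*Step 1: steering.* Consider a move on $[t',t'+T]$. Suppose that some vector has derivative $-T^{-1}\Psi\phi f_i$, where $\Psi\Psi^T\asymp I$ and $|\dot\Psi|\le C/T$. For a constant vector $v$, prescribe
$$f_i=-\beta\,\phi^T\Psi^Tv,\qquad \beta(t)=\sin^2\big(\pi(t-t')/T\big). \tag{16}$$
The total displacement is $\mathcal G(v)v$, where
$$\mathcal G(v)=\frac1T\int_{t'}^{t'+T}\beta\,\Psi\phi\phi^T\Psi^T\asymp I. \tag{17}$$
For the lower bound, cut the middle half of the interval into windows of length $\tau$. On each window, $\beta\ge1/2$ and $\Psi$ varies by $O(1/T)$.

The matrix $\mathcal G(v)$ is continuous in $v$. Given a desired displacement $\Delta$, the map $v\mapsto\mathcal G(v)^{-1}\Delta$ sends a ball of radius $C|\Delta|$ into itself. By Brouwer's theorem, $\Delta$ is attained exactly, with $|f_i|\le C|\Delta|$.

*Step 2: rows $m,\dots,2$.* Let $[\,A,\ B_2,\dots,B_m\,]$ be the first $n$ rows of $Q_1$, with $A$ square. Define $h_l=Ax_l/\sigma-B_l\in\mathbb R^n$ for $l\ge2$. By (12),
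$$\sigma\dot h_l=A\dot x_l,\qquad |h_l(T)|\le C.$$
Assume inductively that $h_l=\iota_l$ and $|x_l|+|\vartheta_l|\le C\sigma$ for $l>i$, and that $Q_1\le CI$. The rows $l\le i$ still have $\vartheta_l=0$.

We claim that $Q_i\asymp I$ after the rest. Take $v=(v_0,v_{i+1},\dots,v_m)$ with $v_0\in\mathbb R^n$. Insert zeros to obtain a vector $\hat v$ of the dimension of $Q_1$. Excitation during the rest gives $\hat v^TQ_1\hat v\ge c|J_i^Tv|^2$. The first block of $Q_1\hat v$ is
$$AJ_i^Tv-\sum_{l>i}v_l\iota_l,$$
and $|Q_1\hat v|^2\le C\hat v^TQ_1\hat v$. Hence $\sum_{l>i}v_l^2\le C\hat v^TQ_1\hat v$. The same bound follows for $|v_0|^2$, because $|J_i|\le C$. This proves the claim, including the case $i=1$.

In particular, $A\asymp I$ and $\Gamma_i\asymp I$. For $i\ge2$, apply Step 1 to $\sigma h_i$ with $\Psi=A\Gamma_i$, and steer $h_i$ to $\iota_i$. The required displacement is $O(\sigma)$. By (12), $\vartheta_i$ and $x_i$ remain $O(\sigma)$, and $Q_1$ remains bounded. This continues the induction.

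*Step 3: row 1.* Let $S\asymp I$ be the Schur complement of $A$ in $Q_1$. By block inversion, the last $m-1$ rows of $Q_1^{-1}J_1$ are
$$\Psi=S^{-1}[\,h_2,\dots,h_m\,]^TA^{-1}.$$
Since $h_l=\iota_l$, we have $\Psi\Psi^T\asymp I$. Step 1 therefore steers $(\sigma\mu_{12},\dots,\sigma\mu_{1m})$ to the value in (15). During this move, $f_1$, $\vartheta_1$ and $x_1$ are $O(|b|)$.

*Step 4: size of the disturbance.* As long as $|\chi|\le\epsilon_1$, the estimates above and (14) give $|e|+|d|\le C(\sigma+|b|)$. This holds for every trial vector $v$ in Step 1. By (6), $|\chi|\le C(\sigma+|b|)<\epsilon_1$ if $\epsilon_0$ is small. Thus the working bound never fails.

It follows that $\dot\phi$ is bounded. Differentiating (14) and (16) gives the bound on $\dot d$. Finally, $f=0$ at every junction, so $d$ is continuous. ∎

### C. An unstable mode

Let $\bar y=(s+a)^{-1}y_1$, which is an entry of $\phi$. Let $x^\sharp$ be $2a/k_1$ times the corresponding coordinate vector, so that $\phi^Tx^\sharp=2a\bar y/k_1$. Define
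$$q=e-d-k\,\phi^Tx^\sharp=k\,\phi^T(x_1-x^\sharp)+X\phi,\qquad \varrho=\sqrt{1+|\chi|^2}. \tag{18}$$
Then $|\phi|\le C\varrho$ and
$$\dot{\bar y}=a\bar y+y_{m,1}+q_1+d_1.$$
Thus the gain $x^\sharp$ creates a pole at $+a$. Removing the bounded response to the reference, we obtain
$$\hat y(t)=\bar y(t)+\int_t^\infty\exp\big(a(t-t')\big)\,y_{m,1}(t')\,dt',\qquad \dot{\hat y}=a\hat y+q_1+d_1.$$

Fix $\delta'\in(0,1/2]$. We say that $d_1$ *kicks* if, on consecutive unit intervals $[t',t'+1]$,
$$d_1(t)=\pm\delta'\sin^2\pi(t-t'), \tag{19}$$
with the sign of $\hat y(t')$. Either sign is allowed if $\hat y(t')=0$.

**Lemma 4.** *Suppose that $|d|\le1$ on a compact interval $\mathcal I$, and that $d_1$ kicks after the first unit of time in $\mathcal I$. Then*
$$\int_{\mathcal I}\varrho^2\le C_*\Big(\max_{\mathcal I}\varrho^2+\int_{\mathcal I}|q|^2\Big), \tag{20}$$
*where $C_*$ depends only on the plant, the filters, the reference and $\delta'$.*

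*Proof.* Let $\ell$ be the length of $\mathcal I$, let $Y=\max_{\mathcal I}\varrho\ge1$, and let $\|q\|$ be the $\mathcal L_2$ norm on $\mathcal I$. On each complete kick interval,
$$|\hat y(t'+1)|\ge|\hat y(t')|+\frac{\delta'}2-\exp(a)\int_{t'}^{t'+1}|q|.$$
Summing and using $|\hat y|\le CY$ gives $\delta'(\ell-2)/2\le CY+C\sqrt\ell\,\|q\|$. Therefore $\ell\le C(Y+\|q\|^2)$.

Next, integrate $a\hat y^2=\frac12\frac{d}{dt}\hat y^2-\hat y(q_1+d_1)$. This gives
$$\int_{\mathcal I}\hat y^2\le C(Y^2+\|q\|^2+\ell).$$
The same bound holds for $\int_{\mathcal I}|e|^2$ by (18), and then for $\int_{\mathcal I}|\chi|^2$ by (6). ∎

### D. Triggering the burst

**Lemma 5.** *For every $\delta>0$ there is $c>0$ with the following property. For each large $T$, some disturbance $w$ satisfies $\|w-w^0\|_\infty\le\delta$, equals $w^0$ outside $[T-1,(2m+3)T]$, and gives*
$$\max_{t\le(2m+3)T}|\chi(t)|\ge c\sqrt T.$$

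*Proof.* We construct $d$ until the burst occurs, and return to $w=w^0$ afterwards. Both $d^0$ and $\dot d^0$ decay exponentially. By (7), it suffices to keep $|d|+|\dot d|$ below a small tolerance $\delta_1\le1$ determined by $\delta$. Take $\delta'=\delta_1/20$.

**Case A: $k_2=\dots=k_m=0$.** Here $z_1$ does not enter $e_2,\dots,e_m$. A small disturbance can therefore keep steering row 2 while the output grows.

Apply Lemma 3 with $\sigma=T^{-1/2}$, $j=2$ and a fixed small $b>0$. Let $\eta\in(0,1]$ and $\epsilon\in(0,b]$ be chosen below. The constants in this case do not depend on them. For $t\ge t_0$, define
$$\bar x=J_1^T\vartheta_1(t_0)=x_1(t_0)+\frac b\sigma\big(x_2-x_2(t_0)\big),\qquad q_0=\phi^T(\bar x-x^\sharp).$$
With $\beta_0=\min\{1,t-t_0\}$, prescribe
$$f_2=\beta_0\,\sigma q_0/\epsilon,\qquad f_l=0\quad(l\ge3). \tag{21}$$
Bring $d_1$ linearly to zero in one unit of time, and then let it kick. Stop when either
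$$\varrho=\epsilon^2\sqrt T\qquad\text{or}\qquad\int_{t_0}^t\varrho^2=\eta T.$$
Since $\varrho\ge1$, this happens within time $T$.

The matrix $J_2$ is constant, so (12) gives $T\frac{d}{dt}\Gamma_2^{-1}=\phi\phi^T$. In particular, $\Gamma_2\asymp I$ until the stop. Also $T\dot{\bar x}=-(b\beta_0/\epsilon)\Gamma_2\phi q_0$. The function $V_A=(\bar x-x^\sharp)^T\Gamma_2^{-1}(\bar x-x^\sharp)$ thus satisfies
$$T\dot V_A=(1-2b\beta_0/\epsilon)\,q_0^2.$$

First, $\dot V_A\le CV_A\varrho^2/T$, so $V_A\le C$. Hence $|\bar x|\le C$, $|x_2|\le C\sigma$ and $|J_1|\le C$.

Second, $T\dot V_A\le-(b/\epsilon)q_0^2$ after the first unit of time, while $q_0^2\le C\epsilon^4T$ during that unit. Hence $\int q_0^2\le C\epsilon T$.

Third, (12) and (14) give $|\dot\vartheta_1|\le C(1+|\vartheta_1|)\varrho^2/T$. By Gronwall's inequality, $|x_1-\bar x|\le C\eta$. Consequently,
$$|q|\le C|q_0|+C(\eta+\sigma)\varrho.$$

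We now check the disturbance. For $l\ge2$, (14) reads $d_l=e_l-(X\phi)_l$. We have $|\dot\phi|\le C\varrho$, $|\dot{\bar x}|\le C\varrho^2/(\epsilon T)\le C$ and $|X|+|\dot X|\le C\sigma$. Therefore
$$|d_l|+|\dot d_l|\le C\sigma\varrho/\epsilon\le C\epsilon,$$
which meets the tolerance for small $\epsilon$.

If the second stopping condition were reached, Lemma 4 would give
$$\eta\le C\epsilon+C(\eta+\sigma)^2\eta.$$
This is false if we choose $\eta$ small, then $\epsilon$ small, and then $T$ large. Hence $\varrho$ reaches $\epsilon^2\sqrt T$.

**Case B: $k_j\ne0$ for some $j\ge2$.** Take the largest such $j$. We use this coupling to reverse the direction of adaptation in row 1.

Apply Lemma 3 with $bs_jk_j<0$. In this case $\sigma$ will be a small constant, and $T\ge\sigma^{-2}$.

*Step 1: a sphere of initial states.* Move row $j$ once more, on $[t_0,t_1]$ with $t_1=t_0+T$, using
$$f_j=-(\sigma/b)\,\beta\,\phi^T\Gamma_jv,\qquad |v|=C_1|b|.$$
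By (13) and (15), $\dot x_1=(b/\sigma)\dot x_j$. Hence $x_1(t_1)=x_1(t_0)+\mathcal Gv$, with $\mathcal G\asymp I$ as in (17). For a sufficiently large constant $C_1$,
$$v^Tx_1(t_1)\ge|b||v|,\qquad |x_1(t_1)|\le C|b|. \tag{22}$$
Since $f_j=O(\sigma)$, the estimates of Lemma 3 persist during this move, and (15) holds at $t_1$.

Fix $b$ so small that the tolerance is met with room to spare and $|x_1(t_1)|<|x^\sharp|$. After $t_1$, bring $d$ linearly to zero in one unit of time and keep it there. All estimates below are uniform in $v$.

*Step 2: reversed adaptation.* Let $H(t)=(\sigma T)^{-1}\int_{t_1}^t\varrho^2$. For a constant $M\ge1$, consider an interval starting at $t_1$ on which
$$|x_1|\le M,\qquad H\le M. \tag{23}$$
Constants that depend on $M$ are written $C_M$. We claim that, for $\sigma$ small in terms of $M$,
$$|X|\le C_M\sigma,\qquad \int\Big|\dot x_1-\frac{1}{\sigma T}\,\Gamma\phi z_1\Big|\le C_M\sigma, \tag{24}$$
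where $\Gamma=-b\gamma s_jk_j\Gamma_j(t_1)\asymp I$. The proof uses only $|d_1|\le1$ about the first component of $d$.

As long as $|X|\le1$, we have $|f|\le C_M\varrho$. Suppose that $|J_i|\le C_M$. Since $Q_i\ge cI$, (12) gives $|\dot\vartheta_i|\le C_M\varrho^2/T$. Thus $\vartheta_i$ and $Q_i$ vary by at most $C_M\sigma$. For $i\ge2$, this yields $|x_i|\le C_M\sigma$ and $|J_{i-1}|\le C_M$.

Downward induction from $J_m=I$ gives these bounds for all rows. Hence $|X|\le C_M\sigma<1$ throughout, and every $\mu_{il}$ varies by at most $C_M$. By (13) and (15),
$$|\dot x_i|\le C_M\varrho^2/T\quad(i\ge2),\qquad |\dot x_1-(b/\sigma)\dot x_j|\le C_M\varrho^2/T.$$

For $l\ge j$, (14) gives
$$\frac1T\int\varrho\,|f_l-\gamma s_lk_lz_1|\le C_M\sigma^2+\frac{C_M}{T}\le C_M\sigma^2.$$
Here we used that $d_l$ vanishes after $t_1+1$, and that $\varrho\le C_M$ before then because $|\dot\chi|\le C_M\varrho$.

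For $l>j$ we have $k_l=0$, so $x_l$ has total variation at most $C_M\sigma^2$. Thus $J_j$, and hence $\Gamma_j$, varies by at most $C_M\sigma$. It follows that
$$\int\Big|\dot x_j+\frac{\gamma s_jk_j}{T}\,\Gamma_j(t_1)\phi z_1\Big|\le C_M\sigma^2.$$
Multiplying by $|b|/\sigma$ completes the proof of (24).

*Step 3: expansion of the sphere.* Put
$$V_B=x_1^T\Gamma^{-1}x_1,\qquad Z(t)=\frac{2}{\sigma T}\int_{t_1}^tz_1^2.$$
By (22) and (24),
$$c\le V_B(t_1)\le C,\qquad |V_B(t)-V_B(t_1)-Z(t)|\le C_M\sigma. \tag{25}$$
Choose $L$, independent of $M$, so that $V_B\ge L$ implies $|x_1|>|x^\sharp|$. Define $t_2=t_2(v)$ by
$$Z(t_2)+(t_2-t_1)/T=L+1.$$
Solutions exist globally and the left side is strictly increasing. Hence $t_2$ is well defined and continuous in $v$.

Consider any $[t_1,t]\subset[t_1,t_2]$ on which (23) holds. For $\sigma$ small in terms of $M$, (25) gives $c\le|x_1|\le C$, with constants independent of $M$. Also $\int z_1^2\le C\sigma T$. By (14), (24) and (6),
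$$\int|\chi|^2\le C\sigma T+C_M\sigma^3T+C\le C\sigma T.$$
Since $x_1^T\phi_m=z_1-x_1^TC_c\chi$, we get $\int(x_1^T\phi_m)^2\le C\sigma T$.

On the other hand, (24) bounds the total variation of $x_1$ by $C_M$. Applying (3) on successive windows gives
$$\int(x_1^T\phi_m)^2\ge c(t-t_1)-C_M.$$
As $\sigma T\ge1/\sigma$, it follows that $t-t_1\le C\sigma T$ for small $\sigma$.

Thus $|x_1|$ and $H$ are bounded by a constant $M_0$ independent of $M$. Fix $M=M_0+2$. By continuity, (23) holds on all of $[t_1,t_2]$. For $\sigma\le1/M$ we then have $t_2-t_1\le T$, so $Z(t_2)\ge L$. By (25), $x_1$ never vanishes on $[t_1,t_2]$, and $|x_1(t_2)|>|x^\sharp|$.

*Step 4: hitting the unstable gain.* Consider the homotopy of maps from the sphere $|v|=C_1|b|$ into $\mathbb R^n\setminus\{0\}$,
$$v\mapsto x_1\big(t_1+\theta\,(t_2(v)-t_1)\big),\qquad 0\le\theta\le1.$$
By (22), its winding number about $0$ is one. The final map lies outside the closed ball of radius $|x^\sharp|$, so it also has winding number one about $x^\sharp$. The initial map lies inside the open ball of that radius, so it has winding number zero about $x^\sharp$. Therefore $x_1(t_3)=x^\sharp$ for some $v$ and some $t_3\in[t_1,t_2(v)]$.

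Use this $v$, and let $d_1$ kick from time $t_3+1$. Stop when $H=H(t_3)+\eta$, where $\eta\le1$. By (24),
$$|x_1-x^\sharp|\le C(\eta+\sigma),\qquad |q|\le C(\eta+\sigma)\varrho.$$
For small $\eta$ and $\sigma$, these bounds keep (23) valid. The stop occurs by time $t_1+M\sigma T\le(2m+3)T$. Lemma 4 gives
$$\eta\sigma T\le C_*\max\varrho^2+C(\eta+\sigma)^2\eta\sigma T.$$
Fix $\eta$ and $\sigma$ so that $C(\eta+\sigma)^2\le1/2$. Then $\max\varrho^2\ge\eta\sigma T/(2C_*)$. ∎

## IV. Growth Analysis

We measure a burst by
$$E(t)=\Big(\int_t^{t+1}|e|^2\Big)^{1/2}.$$
A lower bound on $E(t)$ is also a lower bound on the peak of $|e|$ in that window.

Let $\mathcal C_0$ be the Banach space of continuous disturbances that tend to zero, with the supremum norm. Give $\mathcal C_0\cap\mathcal L_p$ the sum of the two norms. A set is *residual* if it contains a countable intersection of dense open sets. By Baire's theorem, it then contains elements of arbitrarily small norm.

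**Theorem 1 (Growth characterization).** *Consider (1) with the algorithm of Table I. Let $m\ge2$, let assumptions 1)–5) hold, and fix the initial data.*

**(a)** *For every $\delta>0$ there are $c,C>0$ such that, for all large $T$,*
$$c\sqrt T\ \le\ \sup_{\|w\|_\infty\le\delta}\ \max_{t\le T}E(t)\ \le\ C\sqrt T. \tag{26}$$
*The same holds with $|\Theta(t)|$ in place of $E(t)$.*

**(b)** *Every $w\in\mathcal C_0$ gives $E(t)+|\Theta(t)|=o(\sqrt t)$. Conversely, for each positive function $\psi(t)=o(\sqrt t)$, a residual set of $w\in\mathcal C_0$ gives*
$$\limsup_{t\to\infty}\frac{E(t)}{\psi(t)}=\limsup_{t\to\infty}\frac{|\Theta(t)|}{\psi(t)}=\infty.$$

**(c)** *If $w\in\mathcal L_2\cap\mathcal L_\infty$, then all signals are bounded and $e\to0$. For each $p\in(2,\infty)$, a residual set of $w\in\mathcal C_0\cap\mathcal L_p$ makes $\Theta$ unbounded.*

*Proof.* The upper bounds in (a) and (b) follow from (8). Lemma 1 and Barbalat's lemma give the first statement of (c).

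For the lower bound in (26), apply Lemma 5 with $w^0=0$. By (6),
$$|\chi(t)|\le C\Big(1+\max_{t'\le t}E(t')\Big).$$
Hence $E\ge c\sqrt T$ at some time up to $(2m+3)T$. Rescaling $T$ gives (26).

For the parameters, (10) implies $|\mu_{1j}|\le C|\Theta_1-\Theta_1(T)|$. Lemma 3 with $\sigma=T^{-1/2}$ therefore yields
$$|\Theta(t_0)|\ge c|b|\sqrt T-C,\qquad \|w-w^0\|_\infty\le C(|b|+T^{-1/2}), \tag{27}$$
where we take $w=w^0$ after $t_0$. A fixed small $b$ completes (a).

For (b) and each integer $N\ge1$, let $\mathcal O_N$ be the set of $w\in\mathcal C_0$ such that $E(t)>N\psi(t)$ for some $t\ge N$. On finite intervals, $e$ and $\Theta$ depend continuously on $w$ in the $\mathcal L_1$ norm. Thus $\mathcal O_N$ is open.

To prove density, take a compactly supported $w^0\in\mathcal C_0$ and $\delta>0$. Lemma 5 gives disturbances within $\delta$ of $w^0$, and times $t_T\le(2m+3)T$, such that $E(t_T)\ge c\sqrt T$. By (8), $t_T\to\infty$. Hence $t_T\ge N$ and $E(t_T)>N\psi(t_T)$ for large $T$. A sufficiently fine mollification of $w-w^0$ preserves this inequality and the bound $\delta$.

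Compactly supported functions are dense in $\mathcal C_0$, so $\mathcal O_N$ is dense. The same argument applies to $|\Theta|$, using (27). Intersecting these sets proves (b).

For (c), take $b=T^{-1/2}\log T$ in (27). Then $|\Theta(t_0)|\ge c\log T-C$, while
$$\|w-w^0\|_\infty+\|w-w^0\|_p\le C\,T^{1/p-1/2}\log T\to0.$$
After mollification, this shows that the open sets $\{w:\sup_t|\Theta(t)|>N\}$ are dense in $\mathcal C_0\cap\mathcal L_p$. ∎

**Remark 2.** By (8), the long-run mean-square error is $O(\|w\|_\infty^2)$. The instability is therefore invisible in time averages. Part (a) says that an error energy proportional to the whole elapsed time can be released within one unit of time.

**Remark 3.** The constructed disturbance depends on the plant, and $c$ in (26) depends on $\delta$ and $\gamma$. The burst may occur very late. Residuality is a topological notion, and no claim is made about random noise.

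## V. A Reduced Parametrization

The $r$-block of $U_pG^*$ is
$$U_pK_p^{-1}=\operatorname{diag}\{\kappa_i^{-1}\}L_p^{-1},$$
which is lower triangular. Row $i$ of the controller therefore does not need $r_{i+1},\dots,r_m$. Replace its regressor in Table I by
$$\Omega_i=(Fu,\ Fy,\ y,\ r_1,\dots,r_i,\ u_{i+1},\dots,u_m)\in\mathbb R^n. \tag{28}$$
This removes $m(m-1)/2$ parameters and requires no further prior knowledge. For $m=1$, nothing changes.

**Theorem 2.** *Consider the algorithm of Table I with the regressors (28), under assumptions 1)–5). There are $\delta_0,C>0$, independent of the initial data, with the following property. If $\bar\delta=\limsup_{t\to\infty}|w(t)|\le\delta_0$, then all signals are bounded and*
$$\limsup_{t\to\infty}\big(|e(t)|+|\tilde\Theta(t)|\big)\le C\bar\delta.$$

*Proof.* The deleted entries of $\Theta^*$ are zero, so (4)–(6) and Lemma 1 remain valid. Now
$$\xi_i=Y_i\phi+(0,\tilde u_{i+1},\dots,\tilde u_m),$$
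where $Y_i$ is constant and block triangular. Its diagonal blocks are an identity and the trailing principal block of $K_p^{-1}$ of order $m-i$. By Jacobi's identity, $\det Y_i=\Delta_i/\Delta_m\ne0$.

From (8),
$$\limsup_{t\to\infty}\frac1t\int_0^t|\xi_i-Y_i\phi_m|^2\le C\bar\delta^2.$$
If $\delta_0$ is small, (3) then gives $R_i^{-1}(t)\ge ctI$ for large $t$. Using (8) again, $\limsup|\tilde\Theta|\le C\bar\delta$, and hence $\limsup|G-G^*|\le C\bar\delta$.

Substitute $e=K_p(G-G^*)(\phi_m+C_c\chi)+d$ into (6). For small $\delta_0$, the result is eventually a small perturbation of a Hurwitz system, with an input asymptotically bounded by $C\bar\delta$. A quadratic Lyapunov function for $A_c$ gives $\limsup|\chi|\le C\bar\delta$. The bound on $e$ follows, and Lemma 1 bounds the remaining signals. ∎

**Remark 4.** The reduction keeps the $\mathcal L_2$ performance estimate of [1]. If $w=0$ and the plant, model and filters start at rest, then $d=0$. For large $\gamma$, (9) gives $\|e\|_2^2\le C\gamma^{-1}\sum_iV_i(0)$, with $C$ independent of $\gamma$. This is $O(\gamma^{-2})$ when $R_i(0)\ge c\gamma I$.

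## VI. Conclusion

The stability theorem for the multivariable LS-MRAC extends to bounded disturbances of finite energy. With two or more inputs and a persistently exciting model regressor, it extends neither to small disturbances, nor to vanishing ones, nor to any $\mathcal L_p$ with $p>2$. For a fixed disturbance amplitude, the worst bursts grow as $\sqrt T$ for every admissible gain. Deleting $m(m-1)/2$ reference entries from the regressors restores the protection that excitation gives in the single-input case.

The analysis concerns the unmodified least-squares law. The worst-case behavior of the SDU parametrization with gradient adaptation, forgetting, covariance resetting or leakage is not determined here.

## References

[1] L. Hsu, R. R. Costa, F. Lizarralde, and A. J. Peixoto, "Arbitrarily fast multivariable least-squares MRAC," arXiv:2412.19601, 2024.

[2] R. R. Costa, L. Hsu, A. K. Imai, and P. Kokotović, "Lyapunov-based adaptive control of MIMO systems," *Automatica*, vol. 39, no. 7, pp. 1251–1257, 2003.

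[3] R. R. Costa, "Lyapunov design of least-squares model reference adaptive control," in *IFAC World Congress*, Berlin, 2020.

[4] B. Egardt, *Stability of Adaptive Controllers*. Springer, 1979.

[5] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, no. 3, 1985.

[6] K. S. Narendra and A. M. Annaswamy, "Robust adaptive control in the presence of bounded disturbances," *IEEE Trans. Automat. Control*, vol. 31, no. 4, 1986.

[7] G. Tao and P. A. Ioannou, "Persistency of excitation and overparametrization in model reference adaptive control," *IEEE Trans. Automat. Control*, vol. 35, no. 2, pp. 254–256, 1990.

[8] S. Xu and C. Li, "On instability of LS-based self-tuning systems with bounded disturbances," arXiv:1901.02128, 2019.

[9] V. H. P. Rodrigues and T. R. Oliveira, "Disturbance attenuation in output-feedback binary model reference adaptive control of arbitrary relative degree," arXiv:2612.00630, 2026.

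[10] Y. Willner, M. Heymann, and M. Bodson, "Parameter convergence and uniqueness in nonminimal parameterizations for multivariable adaptive control," authors' manuscript, Technion and Carnegie Mellon University.

[11] A. K. Imai, R. R. Costa, L. Hsu, G. Tao, and P. V. Kokotović, "Multivariable adaptive control using high-frequency gain matrix factorization," *IEEE Trans. Automat. Control*, vol. 49, no. 7, 2004.
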